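\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Err}{\mathrm{Err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Optimal Error of Reference Set Kernel Maximum Mean Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately $r$ weighted reference points, chosen without looking at the sample labels, can reproduce the maximum mean discrepancy of a random walk kernel. Cloninger's bound decays like $r^{-1/2}$ and needs an assumption on products of eigenvectors. Kernel thinning gives $r^{-1}$, which no deterministic or equally weighted choice can improve. We construct a random reference set with positive weights whose error is $O(r^{-3/2})$ for every bounded positive semidefinite kernel and every data set, with no assumption on the eigenvectors. The estimate is unbiased and sub-Gaussian, and the same rate in mean square needs only $O(r)$ kernel evaluations per data point. An example with the Gaussian kernel gives a matching lower bound. If the eigenvalues decay like $j^{-\beta}$, the optimal error is $(\log r/r)^{\beta+1/2}$.
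\end{abstract}

\section{Introduction}

This paper finds the smallest error that can be guaranteed when a kernel two sample statistic is evaluated on a small weighted reference set. It strengthens the main theorem of Cloninger \cite{cloninger} by removing its spectral assumption and replacing its rate with the optimal one.

The maximum mean discrepancy (MMD) \cite{gretton} between samples $X$ and $Y$ costs $N^2$ kernel evaluations, where $N=|X|+|Y|$. For a random walk kernel, its square is the average of $g^2$ over the pooled data, where $g$ is the difference of the two kernel means. Cheng, Cloninger and Coifman \cite{ccc} average $g^2$ over only $r$ reference points, at cost $Nr$, and \cite{cloninger} adds weights. The points and weights should not depend on which data belong to $X$. One reference set can then serve for all permutations in a permutation test, or for all pairs in a collection of data sets.

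Theorem 2 of \cite{cloninger} bounds the resulting error using the graph quadrature of Linderman and Steinerberger \cite{ls}. The bound is the size $\tau$ of the MMD times the sum of two terms. One measures how evenly heat spreads from the reference points, and the other is proportional to the high frequency part of $g^2$. Both decay like $r^{-1/2}$. That the high frequency part is small is an assumption, tied in \cite{cloninger} to an open question about pointwise products of eigenvectors.

Several general methods also apply to this problem. Spectral sparsification \cite{bss,cnw,cdku} preserves quadratic forms at the rate $r^{-1/2}$. Kernel thinning \cite{dm} can be run with the entrywise square of the kernel. In the Gram--Schmidt version of Carrell et al.\ \cite{carrell} this gives sub-Gaussian error of order $\tau/r$, the best unconditional bound we know of. Cloninger, Le Gia and Mhaskar \cite{clm} use rules that are exact on all products from a subspace, and positive kernel quadrature \cite{hol} now attains the optimal worst case error in terms of eigenvalues \cite{nsu}. These last results are worst case bounds, and we show that in general no such bound can be better than $1/r$ here. Equal weights cannot improve on $1/r$ either.

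Randomness and weights together do better. For samples of equal size we prove that, with probability at least $1-2e^{-L}$, the error is at most
\begin{align*}
C\sqrt L\,\min\left(\frac{\tau}{r},\ \frac1{r^{3/2}}\right).
\end{align*}
Accuracy $\epsilon$ thus takes $O(\epsilon^{-2/3})$ reference points, compared with $\epsilon^{-2}$ in \cite{cloninger} and $\epsilon^{-1}$ by thinning. The bound is optimal in all three parameters throughout the range $1\le L\le r\tau$. The main observation is that products of eigenvectors need not be of low frequency. Only $O(r)$ of them carry a large coefficient, and these can be integrated exactly while the others are balanced at random.

The gain of $r^{-1/2}$ from treating a main part exactly and a remainder randomly is classical in Monte Carlo integration \cite{bakhvalov}; see \cite{krieg} for Hilbert spaces, with signed weights. To keep the weights positive we use Rothvoss's partial coloring by projection \cite{rothvoss} within the reweighting scheme of Reis and Rothvoss \cite{rr}. Exact linear constraints appear in that scheme in \cite{lwz}, and together with concentration in the rounding method of Bansal \cite{bansal}. Section \ref{sec:main} proves the main theorem, and Section \ref{sec:prod} treats decaying spectra. Section \ref{sec:ex} gives the fast selection method and the lower bounds.

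\section{Unconditional Bounds for MMD}\label{sec:main}

Let $|X|=n$ and $|Y|=m$, and let $Z$ be the pooled list of $N=n+m$ points, with repetitions allowed. We call $(X,Y)$ a \emph{split} of $Z$, and call it \emph{balanced} if $n=m$. Let $\mu$ be the uniform probability measure on $Z$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $|\cdot|$ for Euclidean norms. For a kernel $k$ on $Z\times Z$, put
\begin{align*}
Tv(z)=\int k(x,z)v(x)\,d\mu(x),\qquad K(x,y)=\int k(x,z)k(y,z)\,d\mu(z).
\end{align*}
Encode the split by $v=N/n$ on $X$ and $v=-N/m$ on $Y$. Then $\|v\|^2=N/n+N/m$, which equals $4$ for a balanced split, and
\begin{align*}
g(z):=Tv(z)=\frac1n\sum_{x\in X}k(x,z)-\frac1m\sum_{y\in Y}k(y,z).
\end{align*}
Expanding the square shows that $MMD^2(X,Y;K)=\|g\|^2$. A weight vector $a\in\R^Z$, whose support is the reference set, gives $MMD_a^2(X,Y)=\sum_z a(z)g(z)^2$. These are the two statistics of \cite{cloninger}, each divided by $N$. With $\nu=a-\mu$, the error is
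\begin{align*}
\Err=MMD_a^2(X,Y)-MMD^2(X,Y;K)=\sum_{z\in Z}\nu(z)g(z)^2 .
\end{align*}

An \emph{$r$-point design} is a random $a\in\R^Z$ with at most $r$ nonzero entries, whose law may depend on $Z$ and $k$ but not on the split. It is \emph{positive} if $a$ is always a probability vector, and \emph{unbiased} if $\E a=\mu$. Our upper bounds use positive unbiased designs, and our lower bounds hold for all designs.

Unless stated otherwise, $k$ is positive semidefinite with $k(z,z)\le1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T$, with orthonormal eigenvectors $\psi_i\in L^2(\mu)$. Then $\sum_i\lambda_i=\int k(z,z)\,d\mu\le1$, and $\phi(z)=(\sqrt{\lambda_i}\psi_i(z))_i$ satisfies $\langle\phi(x),\phi(z)\rangle=k(x,z)$. We need three lemmas. The first is the usual tensor description of a product of kernels.

\begin{lemma}\label{lem:tensor}
Let $MMD(X,Y;K)=\tau$ and $u=\int v\phi\,d\mu$. Then
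\begin{align*}
g(z)^2=\langle u\otimes u,\phi(z)\otimes\phi(z)\rangle,\qquad |u\otimes u|\le\|v\|\tau .
\end{align*}
In particular, every weight vector satisfies $|\Err|\le\|v\|\tau\,\big(\sum_{z,z'}\nu(z)\nu(z')k(z,z')^2\big)^{1/2}$.
\end{lemma}

\begin{proof}
We have $g(z)=\langle u,\phi(z)\rangle$ and $|u\otimes u|=|u|^2=\int vg\,d\mu\le\|v\|\tau$. The last claim is the Cauchy--Schwarz inequality for $u\otimes u$ and $\sum_z\nu(z)\phi(z)\otimes\phi(z)$.
\end{proof}

The second lemma supplies one step of the reduction. The construction is that of \cite{rothvoss}, and we analyze it with the divergence identity used in \cite{mw}.

\begin{lemma}\label{lem:color}
Let $W\subset\R^b$ be a subspace of codimension at most $b/8$ whose elements have coordinate sum zero. There is a symmetric random vector $y\in W\cap[-1,1]^b$ that always has at least $b/4$ coordinates equal to $-1$, and such that $\E e^{\langle\theta,y\rangle}\le e^{256|\theta|^2}$ for all $\theta\in\R^b$.
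\end{lemma}

\begin{proof}
Let $p$ be the nearest point map onto the polytope $W\cap[-1,1]^b$. It is odd and $1$-Lipschitz. Put $y_0=p(16G)$ for a standard Gaussian vector $G$, and let $F=\{i:|y_0(i)|<1\}$.

For each face of the polytope, the points mapped into its relative interior form a convex set, on which $p$ is the orthogonal projection onto the affine hull of that face. Boundaries of convex sets are null. So almost surely $(\operatorname{div}p)(16G)$ is the dimension $D$ of the smallest face containing $y_0$, and $D=\dim(W\cap\R^F)\ge|F|-b/8$. Gaussian integration by parts gives
\begin{align*}
16\,\E D=\E\langle G,y_0\rangle\le\E\sum_i|G_i|\le b .
\end{align*}
By Markov's inequality, the event $|F|\le b/4$ has probability at least $1/2$. Let $y$ be $y_0$ conditioned on this event, which is invariant under $y_0\mapsto-y_0$.

Let $b_\pm$ count the coordinates of $y$ equal to $\pm1$. Then $b_++b_-=b-|F|$, and the zero sum gives $b_+-b_-\le|F|$. Hence $b_-\ge b/4$.

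Gaussian concentration \cite[Theorem 5.5]{blm} says that $\E e^{f(G)}\le e^{\Lambda^2/2}$ if $f$ is $\Lambda$-Lipschitz with mean zero. Thus $\E\cosh\langle\theta,y_0\rangle\le e^{128|\theta|^2}$. Since $\cosh-1\ge0$,
\begin{align*}
\E e^{\langle\theta,y\rangle}=\E\cosh\langle\theta,y\rangle\le1+2\big(e^{128|\theta|^2}-1\big)\le e^{256|\theta|^2}.
\end{align*}
\end{proof}

The third lemma thins $\mu$ at the sub-Gaussian rate $1/r$ while keeping order $r$ integrals exact. For all upper bounds we take $r\ge128$ and set $s=\lfloor r/128\rfloor$, so that $s\ge r/256$ and $s+3\le r/32$.

\begin{lemma}\label{lem:thin}
Let $V$ be a space of functions on $Z$ with $\dim V\le s$. Let $\Phi$ map $Z$ into a Euclidean space, and put $A=\int|\Phi|\,d\mu$. There is a positive unbiased $r$-point design such that $\sum_z\nu(z)f(z)=0$ for all $f\in V$, and such that $\Delta=\sum_z\nu(z)\Phi(z)$ satisfies
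\begin{align}\label{eq:mgf}
\E e^{\langle h,\Delta\rangle}\le\exp\left(\frac{2^{18}A^2|h|^2}{r^2}\right)\quad\text{for all }h .
\end{align}
The design can be chosen so that, in addition, $|\Delta|\le128A/\sqrt r$ always.
\end{lemma}

\begin{proof}
Start from $a=\mu$, and repeat the following round as long as the support size $t$ of $a$ exceeds $r$. Every round will preserve $\sum_za(z)|\Phi(z)|=A$.

Take the $\lceil t/2\rceil$ support points with the smallest values of $a(z)|\Phi(z)|$. These values are at most $2A/t$. Divide the chosen points in any way into groups of size at least $r/2$. A single group is allowed, and there are at most $2t/r$ groups. For a group of size $b$, define $By=\sum_z y_za(z)\Phi(z)$ for $y\in\R^b$, with sums taken over the group. Let $W$ consist of the $y$ that are orthogonal to the top $\lfloor b/16\rfloor$ eigenvectors of $B^*B$ and satisfy
\begin{align*}
\sum_z y_z=0,\qquad \sum_z y_za(z)f(z)=0\quad\text{for all }f\in V+\operatorname{span}\{1,|\Phi|\}.
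\end{align*}
The codimension of $W$ is at most $b/16+s+3\le b/8$. Since $\operatorname{tr}B^*B\le4bA^2/t^2$, the remaining eigenvalues of $B^*B$ are at most $64A^2/t^2$. Therefore
\begin{align}\label{eq:B}
|By|\le\frac{8A}{t}|y|\quad\text{for }y\in W .
\end{align}
Independently in each group, draw $y$ from Lemma \ref{lem:color} and replace $a(z)$ by $(1+y_z)a(z)$.

The weights stay nonnegative, their conditional means are unchanged, and the integrals of $1$, $|\Phi|$ and all $f\in V$ are preserved. The new support has at most $7t/8$ points. So the procedure stops after a bounded number of rounds, with a positive unbiased $r$-point design that is exact on $V$. On every run, the support sizes at the starts of the rounds satisfy
\begin{align}\label{eq:geom}
\sum t^{-1}\le 8/r,\qquad \sum t^{-1/2}\le16/\sqrt r,\qquad \sum t\le8N .
\end{align}

Each group adds $By$ to $\Delta$. By \eqref{eq:B}, the projection of $B^*h$ onto $W$ has norm at most $8A|h|/t$. Given the past, Lemma \ref{lem:color} then yields $\E e^{\langle h,By\rangle}\le\exp(2^{14}A^2|h|^2/t^2)$. The product over the groups of a round is at most $\exp(2^{15}A^2|h|^2/(rt))$. Hence
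\begin{align*}
\exp\Big(\langle h,\Delta\rangle-\frac{2^{15}A^2|h|^2}{r}\sum t^{-1}\Big),
\end{align*}
with the current $\Delta$ and the sum over completed rounds, is a supermartingale starting at $1$. Now \eqref{eq:mgf} follows from \eqref{eq:geom}. If every round uses a single group, then \eqref{eq:B} bounds its increment by $8A/\sqrt t$, and \eqref{eq:geom} gives the last claim.
\end{proof}

Chernoff's bound and the second order expansion of \eqref{eq:mgf} at $h=0$ give
\begin{align}\label{eq:tail}
\Prob\left(|\langle h,\Delta\rangle|>\frac{2^{10}\sqrt L\,A|h|}{r}\right)\le2e^{-L},\qquad
\E\langle h,\Delta\rangle^2\le\frac{2^{19}A^2|h|^2}{r^2}.
\end{align}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $k$ be positive semidefinite with $k(z,z)\le1$, and let $r\ge128$. There is a positive unbiased $r$-point design with the following properties, where $C=2^{14}$. For a split with $MMD(X,Y;K)=\tau$, put
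\begin{align*}
\epsilon_r=\min\left(\frac{\|v\|\,\tau}{r},\ \frac{\|v\|^2}{r^{3/2}}\right).
\end{align*}
Then for every split and every $L>0$, with probability at least $1-2e^{-L}$,
\begin{align*}
\left|MMD_a^2(X,Y)-MMD^2(X,Y;K)\right|\le C\sqrt L\,\epsilon_r .
\end{align*}
Moreover, every realization of the design satisfies this inequality with $L=r$ for all splits simultaneously.
\end{theorem}

\begin{proof}
Let $S=\{(i,j):\lambda_i\lambda_j>1/s\}$. Since $\sum_{i,j}\lambda_i\lambda_j\le1$, we have $|S|\le s$. Apply Lemma \ref{lem:thin} with
\begin{align*}
V=\operatorname{span}\{\psi_i\psi_j:(i,j)\in S\},\qquad\Phi(z)=\phi(z)\otimes\phi(z).
\end{align*}
Neither depends on the split, and $A\le1$ because $|\Phi(z)|=k(z,z)$.

Write $v_i=\int v\psi_i\,d\mu$. The entries of $u\otimes u$ are $\sqrt{\lambda_i\lambda_j}\,v_iv_j$. Let $h$ be obtained from $u\otimes u$ by setting the entries in $S$ to zero. By Lemma \ref{lem:tensor}, $g^2-\langle h,\Phi\rangle$ belongs to $V$, so $\Err=\langle h,\Delta\rangle$. The same lemma gives $|h|\le\|v\|\tau$. Also
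\begin{align*}
|h|^2=\sum_{(i,j)\notin S}\lambda_i\lambda_jv_i^2v_j^2\le\frac{\|v\|^4}{s}\le\frac{256\|v\|^4}{r}.
\end{align*}
Thus $|h|\le16r\epsilon_r$. The first claim follows from \eqref{eq:tail}, and the second from $|\Delta|\le128/\sqrt r$.
\end{proof}

For balanced splits, the last statement is a non-probabilistic bound of order $\min(\tau/\sqrt r,1/r)$. For this reference set it already gives the rate of \cite{cloninger} without the assumption. The first statement is smaller by a further factor of order $\sqrt{r/L}$. By a union bound, it holds for $M$ prescribed splits at once with probability $1-\delta$ when $L=\log(2M/\delta)$. Since the design does not use the labels, the permutation test based on $MMD_a$ keeps its nominal level.

\section{Pointwise Products and Spectral Decay}\label{sec:prod}

We first explain why $V$ has to contain products. The diffusion term in \cite{cloninger} is a multiple of $|Pa-\mu|$, where $P$ is the lazy random walk built from $K$. This term alone cannot control the error. Let $Z$ consist of six equally spaced angles, let $k(x,z)=(1+\cos(x-z))/2$, and let $X=\{0,\pm\pi/3\}$. The degrees are constant, so $P$ is a multiple of $K$, and $a=(\delta_0+\delta_\pi)/2$ has $Pa=\mu$ exactly. However, $g(z)=\frac23\cos z$, so $MMD_a^2=4/9$ and $MMD^2=2/9$. The walk does not detect the frequency $\cos 2z$ created by squaring.

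It also matters which products are kept. If all products of the leading eigenvectors are integrated exactly, as in the product rules of \cite{clm}, then $s$ constraints in general reach only about $\sqrt s$ eigenvectors. The set $S$ above is a hyperbolic cross, which pairs the first few eigenvectors with many later ones. For polynomial decay this choice gives the next theorem. It allows asymmetric kernels, such as the anisotropic kernels of \cite{ccc}.

\begin{theorem}\label{thm:decay}
Let $k$ be any real kernel for which $T$ has singular values $\lambda_j\le j^{-\beta}$, where $\beta>1/2$. For $r\ge128$ there is a positive unbiased $r$-point design such that, for every split and every $L>0$, with probability at least $1-2e^{-L}$,
\begin{align*}
|\Err|\le C_\beta\sqrt L\,\|v\|^2\left(\frac{\log r}{r}\right)^{\beta+1/2}.
\end{align*}
\end{theorem}

\begin{proof}
The singular value decomposition gives $g=\sum_i\lambda_iv_i\psi_i$, where the $\psi_i$ are orthonormal and independent of the split, and $\sum_iv_i^2=\|v\|^2$. For $p\ge0$ let $D_p$ be the set of indices with $2^p\le i<2^{p+1}$. Put $\rho_p=(\sum_{i\in D_p}\lambda_i^2\psi_i^2)^{1/2}$, so that $\|\rho_p\|\le2^{-p(\beta-1/2)}$.

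Let $q\ge0$ be the largest integer with $q2^q\le s$. Then $q+1=O(\log r)$ and $2^{-q}=O(\log r/r)$. The set $S=\bigcup_{p+p'<q}D_p\times D_{p'}$ has at most $\sum_{l<q}(l+1)2^l\le s$ elements. Apply Lemma \ref{lem:thin} with
\begin{align*}
V=\operatorname{span}\{\psi_i\psi_j:(i,j)\in S\},\qquad
\Phi(z)=\big(\lambda_i\lambda_j\psi_i(z)\psi_j(z)\big)_{(i,j)\notin S}.
\end{align*}
Then $\Err=\langle h,\Delta\rangle$ for $h=(v_iv_j)_{(i,j)\notin S}$, and $|h|\le\|v\|^2$. Pointwise, $|\Phi|\le\sum_{p+p'\ge q}\rho_p\rho_{p'}$. By the Cauchy--Schwarz inequality,
\begin{align*}
A\le\sum_{l\ge q}(l+1)2^{-l(\beta-1/2)}\le C'_\beta\,(q+1)\,2^{-q(\beta-1/2)}.
\end{align*}
Hence $A/r=O_\beta((\log r/r)^{\beta+1/2})$, and \eqref{eq:tail} completes the proof.
\end{proof}

\section{Fast Selection and Extremal Examples}\label{sec:ex}

The design in Theorem \ref{thm:main} uses the eigenvectors of $T$, which cost more than the full MMD. They can be replaced by products of random columns of $k$:
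\begin{enumerate}
\item Draw $x_1,x_1',\dots,x_s,x_s'$ independently and uniformly from $Z$.
\item Let $V$ be the span of the functions $k(x_l,\cdot)k(x_l',\cdot)$, $1\le l\le s$.
\item Run the procedure of Lemma \ref{lem:thin} with $\Phi=\phi\otimes\phi$, using groups of size between $r/2$ and $r$.
\end{enumerate}
The map $\phi$ is never computed. Step 3 uses only $|\Phi(z)|=k(z,z)$ and the entries $a(z)a(z')k(z,z')^2$ of $B^*B$. The recursion in the proof below is familiar from greedy approximation \cite{dt} and randomly pivoted Cholesky factorization \cite{cetw}.

\begin{theorem}\label{thm:fast}
Under the hypotheses of Theorem \ref{thm:main}, this method gives a positive unbiased $r$-point design with $(\E\,\Err^2)^{1/2}\le2^{14}\epsilon_r$ for every split. It uses $O(Nr)$ kernel evaluations and, in expectation, $O(N/r)$ symmetric eigenvalue problems and convex quadratic programs, each in at most $r$ variables.
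\end{theorem}

\begin{proof}
Step 2 uses $2sN$ evaluations. A round with support size $t$ uses $O(tr)$ evaluations and at most $2t/r$ groups. Each group needs one eigendecomposition and, on average, at most two of the projections in Lemma \ref{lem:color}. The cost now follows from \eqref{eq:geom}.

Put $\xi_l=\phi(x_l)\otimes\phi(x_l')$, so that $|\xi_l|\le1$ and $\langle\xi_l,\Phi\rangle\in V$. Let $h_l$ be the component of $h_0=u\otimes u$ orthogonal to $\xi_1,\dots,\xi_l$. Then $\Err=\langle h_s,\Delta\rangle$ and $|h_s|\le\|v\|\tau$. Furthermore,
\begin{align*}
|h_{l+1}|^2\le\big|h_l-\langle h_l,\xi_{l+1}\rangle\xi_{l+1}\big|^2\le|h_l|^2-\langle h_l,\xi_{l+1}\rangle^2 .
\end{align*}
Let $\E_l$ denote expectation given the first $l$ pairs. Since $h_0=\E_l[v(x_{l+1})v(x'_{l+1})\xi_{l+1}]$,
\begin{align*}
|h_l|^2=\langle h_l,h_0\rangle\le\|v\|^2\big(\E_l\langle h_l,\xi_{l+1}\rangle^2\big)^{1/2}.
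\end{align*}
By these two displays and Jensen's inequality, $\alpha_l=\E|h_l|^2/\|v\|^4$ satisfies $\alpha_{l+1}\le\alpha_l-\alpha_l^2$. So $1/\alpha_{l+1}\ge1/\alpha_l+1$ as long as $\alpha_{l+1}>0$, and $\alpha_s\le1/s$. We conclude that $\E|h_s|^2\le(16r\epsilon_r)^2$. The bound \eqref{eq:mgf} was proved for any grouping, so we may apply the second part of \eqref{eq:tail} conditionally on the pairs.
\end{proof}

The remaining examples show that the bounds cannot be improved. Each data set consists of finitely many \emph{sites} with rational masses, every site being repeated an even number of times. We add up the weights of the copies of a site. A mean zero function $\ell$ from the sites to $\{1,-1,0\}$ defines a balanced split: the copies of a site go to $X$, go to $Y$, or are divided equally. This split has $g=2T\ell$.

Suppose that $\ell_1$ and $\ell_2$ are two such functions with disjoint supports, and put $g_i=2T\ell_i$. The errors $\Err_\pm$ of the splits $\ell_1\pm\ell_2$ differ by $4\sum_z\nu(z)g_1(z)g_2(z)$. Therefore
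\begin{align}\label{eq:polar}
\max\big(|\Err_+|,|\Err_-|\big)\ge2\Big|\sum_z\nu(z)g_1(z)g_2(z)\Big| .
\end{align}
We will concentrate $g_1g_2$ on a few sites that the design is likely to miss.

\subsection{Gaussian kernel on a sphere}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $k(x,z)=e^{-|x-z|^2/2}$. For every $r\ge1$ and $\tau\in[1/r,1]$ there is a data set on a Euclidean unit sphere such that, for every $r$-point design and every $L\in[1,r\tau]$, some balanced split has $MMD(X,Y;K)\le\tau$ and
\begin{align*}
\Prob\left(|\Err|\ge c\sqrt L\,\min\left(\frac\tau r,\frac1{r^{3/2}}\right)\right)\ge4^{-L}.
\end{align*}
\end{theorem}

\begin{proof}
Choose powers of two $M\in[4r,8r)$ and $I\in[1/\tau,2/\tau)$, and put $J=\max(I,M/I)$. Then $I$ and $J$ divide $M$, and
\begin{align}\label{eq:IJ}
M/I>r\tau,\qquad\sqrt{IJ}=\max(I,\sqrt M)\le3\max(1/\tau,\sqrt r).
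\end{align}
Form a bipartite graph with $I$ left and $J$ right vertices, in which edge number $t\in\{0,\dots,M-1\}$ joins $\lfloor tI/M\rfloor$ to $t\bmod J$. It is regular on each side, and it has no repeated edges because $M/I\le J$. Take three families of sites in $\R^I\oplus\R^J$:
\begin{gather*}
Q_1=\{(\omega/\sqrt I,0):\omega\in\{\pm1\}^I\},\qquad Q_2=\{(0,\omega/\sqrt J):\omega\in\{\pm1\}^J\},\\
\Gamma=\{(\mathbf e_i,\mathbf e_j)/\sqrt2:(i,j)\text{ is an edge}\}.
\end{gather*}
Each family has mass $1/3$, spread uniformly. On the sphere, $k(x,z)=e^{\langle x,z\rangle-1}$.

Let $\ell$ be supported on $Q_2$, with mean zero and $|\ell|\le1$. Put $\hat\ell(j)=\E_\omega[\ell(\omega)\omega_j]$ and $c_0=2/(3e)$. Then
\begin{align*}
2T\ell(z)=c_0\,\E_\omega\big[\ell(\omega)e^{\langle(0,\omega),z\rangle/\sqrt J}\big].
\end{align*}
This function vanishes on $Q_1$. At the edge $(i,j)$ it equals $c_0\hat\ell(j)\sinh(1/\sqrt{2J})$, so by Bessel's inequality its mean square on $\Gamma$ is at most $c_0^2/J^2$. On $Q_2$ the expectation is a convolution, which multiplies a Walsh function of degree $d\ge1$ by $\cosh^J(1/J)\tanh^d(1/J)\le\sqrt e/J$. Altogether,
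\begin{align*}
\|2T\ell\|^2\le\frac{c_0^2(1+e)}{3J^2}\le\frac1{4J^2}.
\end{align*}
The same calculation applies to $Q_1$, with $I$ in place of $J$. So if $\ell_1$ and $\ell_2$ have mean zero and are supported on $Q_1$ and $Q_2$ respectively, both splits $\ell_1\pm\ell_2$ have MMD at most $1/I\le\tau$.

Let $b$ be the largest power of two not exceeding $L$. By \eqref{eq:IJ}, $b$ divides $M/I$. Cut the list of edges into consecutive runs of length $b$. Each run is a star $\Sigma$ with a single left vertex $i$. For signs $\sigma\in\{\pm1\}^\Sigma$, define
\begin{align*}
\ell_1(\omega)=\omega_i\ \text{ on }Q_1,\qquad
\ell_2(\omega)=\operatorname{sgn}\Big(\sum_{(i,j)\in\Sigma}\sigma_{ij}\omega_j\Big)\ \text{ on }Q_2,
\end{align*}
with $\operatorname{sgn}0=0$. By symmetry, $\hat\ell_2(j)=\sigma_{ij}\,\E|\omega_1+\dots+\omega_b|/b$ for $(i,j)\in\Sigma$, and $\hat\ell_2(j)=0$ for all other $j$. H\"older's inequality with the second and fourth moments gives $\E|\omega_1+\dots+\omega_b|\ge\sqrt{b/3}$. It follows that $g_1g_2$ vanishes off $\Sigma$ and equals $\kappa\sigma_{ij}$ on $\Sigma$, where $\kappa\ge c_0^2/\sqrt{12\,IJb}$.

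Fix a realization of $a$. At most $M/4$ edges carry nonzero weight. Hence at least half of the stars have weight zero on at least half of their edges, and these stars have $\sum_\Sigma|\nu|\ge b/(6M)$. Choose the star, the signs $\sigma$, and the sign in $\ell_1\pm\ell_2$ uniformly and independently. With probability at least $2^{1-b}$, the signs satisfy $|\sum_\Sigma\sigma\nu|=\sum_\Sigma|\nu|$. By \eqref{eq:polar},
\begin{align*}
|\Err|\ge\frac{\kappa b}{3M}\quad\text{with probability at least }\ \tfrac12\cdot2^{1-b}\cdot\tfrac12\ge4^{-L}.
\end{align*}
The law of the random split does not depend on $a$. By Fubini's theorem, some fixed split satisfies the same inequality with probability at least $4^{-L}$ over $a$. The theorem follows from \eqref{eq:IJ}, $b>L/2$ and $M<8r$.
\end{proof}

This matches Theorem \ref{thm:main} in $r$, $\tau$ and $L$, and the case $L=1$ matches Theorem \ref{thm:fast}. Taking $\tau=1$ and $L=r$ shows that every deterministic reference set has error at least $c/r$ on some balanced split.

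\subsection{Polynomial decay}

The power of the logarithm in Theorem \ref{thm:decay} is also exact.

\begin{theorem}\label{thm:lowerdecay}
For $\beta>1/2$ and $r\ge128$ there are a data set and a positive semidefinite kernel with $\lambda_j\le j^{-\beta}$ such that, for every $r$-point design, some balanced split has
\begin{align*}
\Prob\left(|\Err|\ge c_\beta\left(\frac{\log r}{r}\right)^{\beta+1/2}\right)\ge\frac14 .
\end{align*}
Here $c_\beta>0$ depends only on $\beta$. If $\beta>1$, the kernel can be taken with values in $[0,1]$.
\end{theorem}

\begin{proof}
Let $q$ be the least positive integer with $q8^q\ge2r$, so that $8^q=O(r/\log r)$. Take the disjoint union, over $q\le l<2q$, of the complete bipartite graphs with $2^l$ left and $2^{3q-l}$ right vertices. It has $q8^q$ edges. The sites are the edges, a cube of signs indexed by the left vertices, and a cube of signs indexed by the right vertices. Each family has mass $1/3$, spread uniformly.

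For a vertex $x$, let $d_x$ be the number of vertices on its side of its component. The edges at $x$ have total mass $1/(3qd_x)$. Let $\ell_x$ equal $\omega_x$ on the cube that has $x$ as a coordinate, and zero elsewhere. Put
\begin{align*}
\chi_x=\ell_x+\sqrt{qd_x}\,\mathbf 1_{\{\text{edges at }x\}},\qquad k(z,z')=\sum_xd_x^{-\beta}\chi_x(z)\chi_x(z').
\end{align*}
The functions $\chi_x$ for left vertices are orthogonal with squared norm $2/3$. So their contribution to $T$ has eigenvalues $\frac23d^{-\beta}$ with multiplicity $d$, where $d$ runs over distinct powers of two. Its $j$th eigenvalue is at most $(j/2)^{-\beta}$. The same holds for the right vertices, and Weyl's inequality gives $\lambda_j=O_\beta(j^{-\beta})$.

Since $\int\ell_x\chi_y\,d\mu=\delta_{xy}/3$, we have $g_x:=2T\ell_x=\frac23d_x^{-\beta}\chi_x$. If $(x,y)$ is an edge, then $d_xd_y=8^q$, the product $g_xg_y$ is supported on that edge alone, and
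\begin{align*}
\int g_xg_y\,d\mu=\frac4{27}\,(8^q)^{-\beta-1/2}.
\end{align*}
Every realization of $a$ gives weight zero to at least half of the edges. Choose an edge $(x,y)$ and one of the splits $\ell_x\pm\ell_y$ uniformly. By \eqref{eq:polar}, $|\Err|\ge\frac8{27}(8^q)^{-\beta-1/2}$ with probability at least $1/4$. Fubini's theorem gives a fixed split with this property. Multiplying $k$ by a constant depending on $\beta$ makes $\lambda_j\le j^{-\beta}$.

Before this scaling, $k(z,z)$ is at most $\sum_{l\ge0}2^{l(1-\beta)}$ on the cubes and at most $2q\,2^{q(1-\beta)}$ on the edges. For $\beta>1$ it follows that $|k|$ is bounded by a constant depending only on $\beta$. Adding that constant to $k$ changes no function $g$ and preserves $\lambda_j=O_\beta(j^{-\beta})$. Scaling afterwards gives values in $[0,1]$.
\end{proof}

\subsection{Equal weights}

Take three sites, with $k=1$ within a site and $k=0$ between sites. Give the third site mass $1/(2r)$ and divide the rest equally between the other two. The split $\ell=(1,-1,0)$ has $g=(1-\frac1{2r})\ell$, so $|\Err|\ge|\nu(3)|/4$. An equally weighted set of at most $r$ points gives the third site weight $0$ or at least $1/r$. Thus $|\Err|\ge1/(8r)$ however the points are chosen. The benefit of weighting observed numerically in \cite{cloninger} is, in the worst case, a difference in rates.

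\section{Conclusions}

For bounded positive semidefinite kernels and balanced samples, the optimal error of reference set MMD is of order $r^{-3/2}$ when the reference set may not depend on the labels. Both randomness and unequal weights are needed to reach this rate, but no assumption on products of eigenvectors is. Our constants are not optimized, and they are too large to say anything about the very small reference sets in the experiments of \cite{cloninger}. The lower bounds use data whose dimension grows with $r$, so they do not determine the best rate for a given kernel in fixed dimension. We also leave open whether the sub-Gaussian tail of Theorem \ref{thm:main} can be obtained with $O(Nr)$ kernel evaluations.

\end{document}
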